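# Unsupervised Adversarial Examples can be Found Exactly up to the Secret-Key Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised adversarial example (UAE) is an input that a model accepts in place of a reference sample, although the two are dissimilar. We determine how dissimilar an efficiently found UAE can be guaranteed to be. The data have $n$ independent coordinates. The model is arbitrary, except that it sees the reference through a code of $nR$ nats and tolerates a given random augmentation. A black-box attack with $O(n^3)$ queries lowers the mutual information per coordinate to the one-way secret-key capacity at communication rate $R$. A second attack reaches an explicit max-min value for any additive similarity measure. If one-way functions exist, no polynomial-time attack guarantees more, even with white-box access. For Gaussian data and an augmentation of correlation $\rho$, the optimal cosine similarity is $(\rho-e^{-R})/(1-\rho e^{-R})$. Hence UAEs with vanishing per-sample mutual information can be found against every such model exactly when $R\le\log(1/\rho)$.

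## 1 Introduction

Supervised adversarial examples stay close to a reference and change the prediction. Hsu et al. (2022) reversed these roles for unsupervised models: a UAE keeps the loss low while sharing as little information as possible with the reference. They search for UAEs by minimizing a per-sample mutual information neural estimator (MINE) under a loss constraint, and they report that the results make better training data than Gaussian noise.

Their convergence theorem concerns stationary points of a smooth objective. It does not say how small the mutual information becomes, or whether a different model could stop the search. A counting argument does not settle these questions. A compressing model has distant collisions, but a cryptographic hash has them too, and they are hard to find.

We answer both questions for models that see the reference through a code. Table 1 gives the answers, and our contributions are as follows.

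- **Attacks on arbitrary models.** We give two one-pass attacks that use only accept/reject answers. They need no smoothness, convexity or mixing assumption (Theorems 1 and 2).
- **Exact optimality.** For every finite source, augmentation channel and rate, there are polynomial-time models on which no efficient attack does better, assuming one-way functions (Theorem 3).
- **A sharp threshold for per-sample MINE.** For Gaussian data we solve the random-sampling objective of Hsu et al. in closed form (Theorem 4).

| Similarity to the reference | Least value an efficient attack can guarantee |
|---|---|
| Mutual information per coordinate | secret-key capacity $C(R)$, see (1) |
| Average of a per-coordinate similarity $s$ | max-min value $S(R)$, see (2) |
| Cosine similarity, Gaussian data | $(\rho-e^{-R})/(1-\rho e^{-R})$ |

*Table 1: Limits of UAE generation against models of rate $R$.*

## 2 Related Work and Background

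### 2.1 Adversarial Attack and Defense

UAEs are related to invariance-based adversarial examples (Jacobsen et al. 2019) and to failures of robust property-preserving hashes (Boyle, LaVigne, and Vaikuntanathan 2019). The attacks of Hardt and Woodruff (2013), Ahmadian, Cohen, and Stemmer (2025), and Cohen and Stemmer (2026) apply to linear sketches. Bogdanov et al. (2025) and Bogdanov, Rosen, and Vafa (2026) show that collisions can be computationally hard to find for Gaussian projections of discrete inputs, and for networks built on them. We know of no earlier exact rate for the problem studied here.

The closest algorithmic work is computational concentration of measure (Etesami, Mahloujifar, and Mahmoody 2020; Beigi et al. 2025). From Etesami et al. we take the idea of fixing coordinates one at a time using estimated acceptance probabilities. Those algorithms run in time polynomial in the inverse measure of the target set, which can be exponential in $n$ here.

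Our defense uses a known design: send error-correction data together with a hash of a quantized reference (Juels and Wattenberg 1999; Lin, Varodayan, and Girod 2012). We show that this design, with Wyner–Ziv coding, is optimal.

### 2.2 Mutual Information and Secret Keys

Logarithms are natural, and $D$ denotes relative entropy. Let $X\sim P$, and let $Y$ be the output of a channel $W$ on input $X$. Write $\mathcal U(R)$ for the finite-valued variables $U$ such that $U-X-Y$ is a Markov chain and
$$I(U;X|Y)=I(U;X)-I(U;Y)\le R .$$
The quantity
$$C(R)=\max_{U\in\mathcal U(R)}I(U;Y)\tag{1}$$
is the best rate of a secret key that the holders of $X$ and $Y$ can agree on using one public message of rate $R$ (Csiszár and Narayan 2000). We use only the formula.

The random-sampling form of per-sample MINE (Belghazi et al. 2018; Hsu et al. 2022) estimates $I(M\mathbf x;M\mathbf y)$. Here $\mathbf x,\mathbf y$ are fixed and $M$ has $d'$ rows of i.i.d. centered Gaussian entries. The row pairs are independent bivariate Gaussians, so the estimated quantity equals
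$$-\tfrac{d'}2\log\big(1-\cos^2(\mathbf x,\mathbf y)\big).$$

## 3 Methodology

### 3.1 Attack Formulation

We make two assumptions.

- **A.1 (Data).** The reference is $\mathbf X\sim P^n$ on a finite alphabet $\mathcal X$. Its augmentation $\mathbf Y\in\mathcal Y^n$ applies $W$ to each coordinate independently, where $\mathcal Y$ is finite. Both $P$ and $Q=PW$ have full support.
- **A.2 (Model).** A model of rate $R>0$ has a possibly randomized encoder that maps $\mathbf X$ to a code $Z$ with at most $e^{nR}$ values. It accepts a candidate $\mathbf y$ with probability $a(Z,\mathbf y)$. The encoder and the function $a$ are arbitrary.

An attack knows $P,W,R$ and $\mathbf X$. The code $Z$ is drawn once. The attack submits candidates, receives independent accept/reject answers, and outputs $\mathbf Y'$. Its *attack success rate* (ASR) is $\mathbb E\,a(Z,\mathbf Y')$. The *baseline* is $\mathbb E\,a(Z,\mathbf Y)$, the ASR of plain augmentation.

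A.2 covers every loss criterion that depends on the reference only through a finite-precision embedding. For an autoencoder $\Phi=B\circ\psi$ with a linear output layer $B$, the criterion $\|\mathbf x-\Phi(\mathbf y)\|\le\|\mathbf x-\Phi(\mathbf x)\|$ of Hsu et al. depends on $\mathbf x$ only through $B^\top\mathbf x$ and $\psi(\mathbf x)$. For a general autoencoder with a finite code, A.2 covers the test $\|\Phi(\mathbf y)-\Phi(\mathbf x)\|\le\tau$, which implies their criterion with slack $\tau$. Since the model is arbitrary, $\mathbf X$ may also be the latent input of a generator, with augmentation and similarity defined in the latent space.

We measure similarity either by $I(\mathbf X;\mathbf Y')/n$ or by
$$s_n(\mathbf x,\mathbf y)=\frac1n\sum_i s(x_i,y_i)$$
for a fixed function $s$. Put $\bar s=\mathbb E\,s(X,Y)$ and
$$S(R)=\max_{U\in\mathcal U(R)}\ \min_{Y':\,(U,Y')\sim(U,Y)}\mathbb E\,s(X,Y').\tag{2}$$
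The minimum is over all couplings with $(U,X)$ in which $(U,Y')$ has the law of $(U,Y)$. Informally, the model picks a description $U$ that it can verify. The attack must look like an augmentation to $U$ and is otherwise free.

For a distribution $p$ on $\mathcal X$, define
$$G(p)=D(p\|P)-D(pW\|Q),\qquad T(p)=\min_{X\sim p,\ Y'\sim pW}\mathbb E\,s(X,Y').$$
Identify $U$ with the posterior $p$ of $X$ given $U$. Then $C(R)$ and $S(R)$ are the maxima of $\mathbb E D(pW\|Q)$ and $\mathbb E T(p)$ over random $p$ with $\mathbb Ep=P$ and $\mathbb EG(p)\le R$. By Carathéodory's theorem, finitely supported $p$ suffice. Both functions are nondecreasing and concave, hence continuous for $R>0$.

### 3.2 Attack Algorithms

Both attacks choose $Y'_1,\dots,Y'_n$ in order. At step $i$, let $v_i(b)$ be the probability that the model rejects
$$(Y'_1,\dots,Y'_{i-1},\,b,\,\tilde Y_{i+1},\dots,\tilde Y_n),\qquad \tilde Y_j\sim W(\cdot|X_j)\text{ fresh}.$$
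For each $b$, average $\lceil|\mathcal Y|/(4\eta^2)\rceil$ queries to get an estimate $\hat v_i(b)$. Bounding a maximum by a Euclidean norm gives
$$\mathbb E\big[\|\hat v_i-v_i\|_\infty\mid\text{past}\big]\le\eta.\tag{3}$$
Let $\omega_i$ be the independent random seeds used in these queries, including the model's coins. The key fact is that $\hat v_i$ is a function of $(Z,\omega_i,Y'_{<i},X_{>i})$. It sees $X_i$ only through the code and the earlier outputs.

**Algorithm 1 (Gibbs attack).** Given $\delta\in(0,1)$, set $\lambda=n/\sqrt\delta$ and $\eta=\delta/(2n)$. At step $i$, draw $Y'_i$ from
$$q_i(b)\propto Q(b)\,e^{-\lambda\hat v_i(b)}.$$

To minimize $s_n$, the attack must also move away from $X_i$. Lemma 1 in SuppMat 6.2 provides $\mu\ge0$ and $\varphi\in\mathbb R^{\mathcal X}$ with
$$T(p)-\mu G(p)\le\langle\varphi,p\rangle\ \text{ for all }p,\qquad\langle\varphi,P\rangle+\mu R=S(R).\tag{4}$$
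Fix $\varepsilon\in(0,1/2)$. Let $\mathcal K$ be the set of pairs $(q,r)$ of channels $q:\mathcal X\to\mathcal Y$ and $r:\mathcal Y\to\mathcal X$ with $r(x|y)\ge\varepsilon P(x)$ for all $x,y$. For such a pair, put
$$\xi(x,y)=\log\frac{Q(y)\,r(x|y)}{P(x)\,q(y|x)},$$
and define a vector $g(x)$, indexed by $\{0\}\sqcup\mathcal Y$, by
$$g_0(x)=\sum_y q(y|x)\big[s(x,y)-\mu\xi(x,y)\big]-\varphi(x)-2\mu\varepsilon,\qquad g_b(x)=q(b|x)-W(b|x).$$
These vectors are bounded uniformly over $\mathcal K$. Below, $\Gamma^+$ is the coordinatewise positive part of $\Gamma$.

**Algorithm 2 (MinMax transport attack).** The input is a target $t\in[S(R),\bar s]$.

1. Set $K=\varepsilon^3n^2$, $\eta=\varepsilon/(4n)$ and $\Gamma_0=0$. Split the steps into epochs of length $\lceil\sqrt n\rceil$.
2. For $i=1,\dots,n$:
   - If an epoch begins, set $\theta=\lceil\Gamma_{i-1}^+\rceil$.
   - By a fixed deterministic rule applied to $(\theta,\hat v_i)$, choose $(q_i,r_i)\in\mathcal K$ with
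   $$\max_x\Big[\langle\theta,g(x)\rangle+K\sum_b\hat v_i(b)g_b(x)\Big]\le1.\tag{5}$$
   - Draw $Y'_i\sim q_i(\cdot|X_i)$. Set $\Gamma_i=\Gamma_{i-1}+g(X_i)$, where $g$ is computed from $(q_i,r_i)$.
3. Let $\tau$ be the first $i\ge0$ with $\sum_{j\le i}s(X_j,Y'_j)+(n-i)\bar s\le nt$. If there is none, let $\tau=n$.
4. Output $Y'_1,\dots,Y'_\tau$ followed by a fresh augmentation of $X_{>\tau}$.

By Lemma 2 in SuppMat 6.2, the left side of (5) can be made nonpositive. It is a convex function of a constant number of variables, so each step takes polynomial time.

### 3.3 Guarantees and Optimality

Constants may depend on $P,W,s,R$ and $\varepsilon$, but never on the model.

**Theorem 1.** *Algorithm 1 makes $O(n^3/\delta^2)$ queries. Against every model of rate $R$ with baseline at least $1-\delta$,*
$$\mathrm{ASR}\ge1-2\delta-\sqrt\delta\log|\mathcal Y|,\qquad \frac1nI(\mathbf X;\mathbf Y')\le C(R+2\sqrt\delta)+2\sqrt\delta .$$

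*Proof.* See SuppMat 6.1.

**Theorem 2.** *Let $\varepsilon>0$ and $t\in[S(R),\bar s]$. Algorithm 2, run with a sufficiently small constant multiple of $\varepsilon$, makes $O(n^3)$ queries. For all large $n$ and every model of rate $R$:*

1. *Its ASR is at least the baseline minus $\varepsilon$.*
2. *With probability at least $1-\varepsilon$, its output satisfies $|s_n(\mathbf X,\mathbf Y')-t|\le\varepsilon$ and has empirical distribution within $\varepsilon$ of $Q$ in $\ell_1$.*

*Proof.* See SuppMat 6.3.

Theorem 2 allows any baseline. This is relevant because Hsu et al. report success rates for Gaussian augmentation as low as about one half.

The models in the next theorem have a public random key that is independent of the data. A *white-box* attack receives $\mathbf X$ and the whole model, including the key.

**Theorem 3.** *Suppose one-way functions exist, and let $R,\varepsilon>0$. For each statement below there is a polynomial-time model of rate $R$, with baseline tending to 1, such that the statement holds for every polynomial-time white-box attack.*

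1. *The probability that $\mathbf Y'$ is accepted and $s_n(\mathbf X,\mathbf Y')<S(R)-\varepsilon$ tends to 0.*
2. *If $\mathrm{ASR}\ge1-\delta$, then $\frac1nI(\mathbf X;\mathbf Y')\ge C(R)-\varepsilon-\delta\log|\mathcal X|$ for large $n$.*

*Proof.* See SuppMat 6.4.

Thus $C(R)$ and $S(R)$ are the exact values of the game between a model designer and an efficient attacker. Access to the model's internals does not change them. The attacks apply to every model, so retraining at the same rate and baseline cannot evade their guarantees.

## 4 Performance Evaluation in Closed Form

### 4.1 Gaussian Data and Per-sample MINE

Replace A.1 by $\mathbf X\sim N(0,I_n)$ and $\mathbf Y=\rho\mathbf X+\sqrt{1-\rho^2}\,\mathbf N$. Here $0<\rho<1$ and $\mathbf N$ is an independent standard Gaussian vector. Our attack uses real arithmetic, and the attacks in part 2 below work at polynomial precision. Define
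$$c(R)=\frac{\rho-e^{-R}}{1-\rho e^{-R}}=\rho-\frac{1-\rho^2}{e^R-\rho}.$$

**Theorem 4.** *Let $R,\varepsilon>0$.*

1. *For each $t\in[c(R),\rho]$ there is a polynomial-time attack with $O(n^3)$ queries and the following guarantee. For large $n$ and every model of rate $R$, its ASR is at least the baseline minus $\varepsilon$, and $|\cos(\mathbf X,\mathbf Y')-t|\le\varepsilon$ with probability at least $1-\varepsilon$.*
2. *If one-way functions exist, there is a polynomial-time model of rate $R$ whose baseline tends to 1 and which has the following property. Every polynomial-time white-box attack has probability $o(1)$ of producing an accepted $\mathbf Y'$ with $\cos(\mathbf X,\mathbf Y')<c(R)-\varepsilon$.*

*Proof.* See SuppMat 6.5.

Taking $t=\max\{c(R),0\}$ shows that the optimal value of the random-sampling objective is
$$-\tfrac{d'}2\log\big(1-\max\{c(R),0\}^2\big).$$
It vanishes exactly when $R\le\log(1/\rho)$. For additive augmentation $\mathbf X+\sigma\mathbf N$, rescaling gives the threshold
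$$R^*=\tfrac12\log(1+\sigma^2).$$
For example, suppose a model accepts noise as strong as the signal. It needs half a bit per coordinate to prevent efficiently found UAEs that are orthogonal to the reference, and any larger rate suffices.

### 4.2 Binary Data and the Role of Computation

Take uniform bits, flipped with probability $\beta\in(0,1/2)$, and let $s(x,y)=1\{x=y\}$. Write $h_2$ for binary entropy and $p*\beta=p(1-\beta)+(1-p)\beta$. Then
$$T(p)=(1-\beta)|1-2p|,\qquad G(p)=h_2(p*\beta)-h_2(p).$$
The function $G$ is convex and symmetric about $1/2$. For $R\le h_2(\beta)$, Jensen's inequality therefore gives $S(R)=(1-\beta)(1-2\alpha)$, where $\alpha\le1/2$ solves $G(\alpha)=R$.

An unbounded attack can draw $\mathbf Y'$ from the law of $\mathbf Y$ given $Z$. This matches the baseline and gives (Wyner 1975)
$$I(\mathbf X;\mathbf Y')\le I(Z;\mathbf Y)\le n\max_{U-X-Y,\ I(U;X)\le R}I(U;Y).$$
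The maximum is the information bottleneck curve. At $R=h_2(\beta)$ it is strictly below $I(X;Y)$, whereas $C(R)=I(X;Y)$. At this rate, unbounded attacks always remove more information than plain augmentation, and efficient attacks in general cannot.

## 5 Conclusion

We have determined the least mutual information, and the least additive similarity, that efficient UAE generation can guarantee against models of a given rate. The limits are worst-case over models: the extremal models are coding constructions, and a particular neural network may admit less similar UAEs. The theorems do not cover criteria that read the entire reference, or the convolution-based form of per-sample MINE. They also make no claim about generalization after retraining.

## 6 Supplementary Material

Let $\omega=(\omega_1,\dots,\omega_n)$, which is independent of $(\mathbf X,Z)$. Let $H_i$ be the conditional probability of rejection if, after step $i$, the remaining coordinates are filled by fresh augmentation. Then $1-\mathbb EH_0$ is the baseline, and
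$$H_i=v_i(Y'_i),\qquad H_{i-1}=\sum_bW(b|X_i)\,v_i(b).\tag{6}$$

### 6.1 Proof of Theorem 1

The telescoping below adapts the sum identity of Csiszár and Körner (1978) to the attack's own output.

Let $U_i=(Z,\omega,Y'_{<i},X_{>i})$, and let $p_i$ be the law of $X_i$ given $U_i$. Then $\mathbb Ep_i=P$. The vectors $v_i,\hat v_i,q_i$ are functions of $U_i$, and $q_i$ is the law of $Y'_i$ given $U_i$. Put
$$A=\sum_i\mathbb ED(q_i\|Q),\qquad B=\sum_i\mathbb ED(p_iW\|Q).$$
Each term of $B$ is a mutual information with a $\mathcal Y$-valued variable, so $B\le n\log|\mathcal Y|$.

First, we compare the attack with the unknown distribution $p_iW$. The Gibbs distribution $q_i$ minimizes $D(q\|Q)+\lambda\langle q,\hat v_i\rangle$ over $q$. Hence
$$D(q_i\|Q)+\lambda\langle q_i,\hat v_i\rangle\le D(p_iW\|Q)+\lambda\langle p_iW,\hat v_i\rangle.$$
By (6), $\mathbb E\langle q_i,v_i\rangle=\mathbb EH_i$ and $\mathbb E\langle p_iW,v_i\rangle=\mathbb EH_{i-1}$. Summing over $i$ and using (3),
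$$A+\lambda\,\mathbb EH_n\le B+\lambda(\delta+2n\eta)=B+2n\sqrt\delta.\tag{7}$$
Since $A\ge0$, this gives $\mathbb EH_n\le\sqrt\delta\log|\mathcal Y|+2\delta$, which is the ASR bound.

Second, we use the code length. Let $D_i$ be the expected relative entropy of the law of $(Y'_{\le i},X_{>i})$ given $(Z,\omega)$ with respect to $Q^i\otimes P^{n-i}$. Then $D_0=I(\mathbf X;Z)\le nR$ and $D_n\ge0$. Apply the chain rule to $D_{i-1}$ and $D_i$, exposing coordinate $i$ last. The other coordinates contribute equally to both, so
$$D_{i-1}-D_i=\mathbb ED(p_i\|P)-\mathbb ED(q_i\|Q).$$
Thus $\sum_i\mathbb ED(p_i\|P)\le nR+A$. Together with (7), this gives
$$\frac1n\sum_i\mathbb EG(p_i)\le R+\frac{A-B}n\le R+2\sqrt\delta.$$

Finally, let $J$ be an independent uniform index. The random posterior $p_J$ is feasible for $C(R+2\sqrt\delta)$, so $B\le nC(R+2\sqrt\delta)$. By the chain rule,
$$I(\mathbf X;\mathbf Y')\le\mathbb ED\big(\mathrm{law}(\mathbf Y'|\mathbf X,Z,\omega)\,\|\,Q^n\big)=A.$$
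By (7), $A\le B+2n\sqrt\delta$, which completes the proof. ∎

### 6.2 Two Single-Coordinate Lemmas

**Lemma 1.** *For $R>0$ there exist $\mu\ge0$ and $\varphi$ satisfying (4).*

*Proof.* Let $\hat S(\bar p,R')$ be the supremum of $\mathbb ET(p)$ over random $p$ with $\mathbb Ep=\bar p$ and $\mathbb EG(p)\le R'$. On its domain, $\hat S$ is bounded, concave by mixing, and nondecreasing in $R'$.

The function $G$ is continuous, $G(P)=0<R$, and $P$ has full support. So $(P,R)$ lies in the relative interior of the domain, and $\hat S$ has a supergradient $(\varphi_0,\mu)$ there. Monotonicity gives $\mu\ge0$. For every $p$,
$$T(p)\le\hat S(p,G(p))\le S(R)+\langle\varphi_0,p-P\rangle+\mu(G(p)-R).$$
Take $\varphi(x)=\varphi_0(x)+S(R)-\langle\varphi_0,P\rangle-\mu R$. ∎

**Lemma 2.** *For every $\theta_0\ge0$ and $w\in\mathbb R^{\mathcal Y}$, some $(q,r)\in\mathcal K$ satisfies*
$$\theta_0g_0(x)+\sum_bw_bg_b(x)\le0\quad\text{for all }x.$$

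*Proof.* Average the left side over $x\sim p$. The result is linear in $p$. It is continuous and convex in $(q,r)$ on the compact convex set $\mathcal K$, because $q\log(q/r)$ is jointly convex. By the minimax theorem, it suffices to find a suitable pair for each fixed $p$.

Choose $q$ so that $p(x)q(y|x)$ attains $T(p)$. Then $pq=pW$, so each $g_b$ averages to zero. Let $r_0$ be the Bayes inverse of $q$ under $p$, and put $r=(1-\varepsilon)r_0+\varepsilon P$. Conditional distributions on null events are chosen arbitrarily. Whenever $p(x)q(y|x)>0$,
$$\xi(x,y)\ge\log(1-\varepsilon)+\log\frac{p(x)}{P(x)}-\log\frac{(pW)(y)}{Q(y)}.$$
So the average of $\xi$ is at least $G(p)-2\varepsilon$. The average of $g_0$ is therefore at most $T(p)-\mu G(p)-\langle\varphi,p\rangle$, which is nonpositive by (4). ∎

Taking $w_b=\theta_b+K\hat v_i(b)$ shows that (5) is feasible.

### 6.3 Proof of Theorem 2

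The first step is a Blackwell (1956) argument in drift-plus-penalty form (Neely 2010). The second is a path reversal of the kind used by Crooks (1999).

Throughout, $Y'_1,\dots,Y'_n$ denote the values drawn in the loop, before the suffix is replaced. Let $\delta=\mathbb EH_0$, and let $\mathcal F_i$ be generated by $(\mathbf X,Z,\omega_{\le i},Y'_{\le i})$. Then $\tau$ is a stopping time, and the output is rejected with probability $\mathbb EH_\tau$.

**Step 1: acceptance.** Define
$$\Psi_i=\tfrac12\|\Gamma_i^+\|^2+KH_i.$$
We use the inequality $\frac12\|(\Gamma+g)^+\|^2\le\frac12\|\Gamma^+\|^2+\langle\Gamma^+,g\rangle+\frac12\|g\|^2$. Since $g$ is bounded, $\|\Gamma_{i-1}^+-\theta\|=O(\sqrt n)$ throughout each epoch. By (6),
$$\mathbb E[H_i-H_{i-1}\mid\mathcal F_{i-1},\omega_i]=\sum_bv_i(b)\,g_b(X_i).$$
Combine these facts with (3), (5) and $\sum_b|g_b|\le2$. This gives
$$\mathbb E[\Psi_i-\Psi_{i-1}\mid\mathcal F_{i-1}]\le O(\sqrt n)+2K\eta.$$
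By optional stopping, for large $n$,
$$\mathbb E\Psi_\tau\le K\delta+O(n^{3/2})+K\varepsilon/2\le K(\delta+\varepsilon).$$
Hence $\mathbb EH_\tau\le\delta+\varepsilon$, which is claim 1. Also $\mathbb E\|\Gamma_\tau^+\|^2\le3\varepsilon^3n^2$, so
$$\Pr\big(\|\Gamma_\tau^+\|>\varepsilon n\big)\le3\varepsilon.\tag{8}$$

**Step 2: the code length bounds the sum of the $\xi_i$.** Let $\xi_i$ be computed from $(q_i,r_i)$, and put
$$L=\exp\sum_{i=1}^n\xi_i(X_i,Y'_i).$$
Let $\Theta$ be the list of values of $\theta$ over all epochs. It consists of $O(\sqrt n)$ integers of size $O(n)$, so it ranges over a fixed set $\mathcal T$ of size $e^{o(n)}$.

Fix $\omega$, a code $z$ and a list $\Theta\in\mathcal T$. Then $r_i$ is determined by $(y_{<i},x_{>i})$; call it $r_i^{z,\Theta}$. For every $\mathbf y$,
$$\sum_{\mathbf x}\prod_{i=1}^nr_i^{z,\Theta}(x_i|y_i)=1.\tag{9}$$
To see this, note that $x_1$ occurs only in the first factor, which sums to one over $x_1$. Then sum over $x_2$, and so on.

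Given $\omega$, a run $(\mathbf x,z,\mathbf y)$ determines its list $\Theta$. Its probability is
$$P^n(\mathbf x)\,\Pr(z|\mathbf x)\prod_iq_i(y_i|x_i).$$
Multiply by $L$, bound $\Pr(z|\mathbf x)$ by 1, and enlarge the sum to include all lists. By (9),
$$\mathbb E[L\mid\omega]\le\sum_z\sum_{\Theta\in\mathcal T}\sum_{\mathbf y}Q^n(\mathbf y)\sum_{\mathbf x}\prod_ir_i^{z,\Theta}(x_i|y_i)\le e^{nR+o(n)}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\log L\le n(R+\varepsilon).\tag{10}$$

**Step 3: similarity.** Given $(\mathcal F_{i-1},\omega_i)$, the variable $(s-\mu\xi_i)(X_i,Y'_i)$ has mean $g_0(X_i)+\varphi(X_i)+2\mu\varepsilon$. Its variance is bounded, because $r_i\ge\varepsilon P$ and $u\log^2u$ is bounded on $[0,1]$. Chebyshev's inequality then gives, with probability $1-o(1)$,
$$\sum_is(X_i,Y'_i)=\mu\log L+\Gamma_{n,0}+n\langle\varphi,P\rangle+2\mu\varepsilon n+o(n).\tag{11}$$
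Assume that (10), (11) and $\|\Gamma_\tau^+\|\le\varepsilon n$ hold. There are two cases.

- *The stopping condition is never met.* Then $\tau=n$ and $s_n>t$. By (4), (10) and (11),
$$s_n\le S(R)+(1+3\mu)\varepsilon+o(1)\le t+(1+3\mu)\varepsilon+o(1).$$
- *The stopping condition is met.* The tested sum starts at $n\bar s\ge nt$ and has bounded increments, so at time $\tau$ it equals $nt+O(1)$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ every suffix of a fresh augmentation contributes $\bar s$ times its length, up to $o(n)$. So the output has $s_n=t+o(1)$.

**Step 4: the empirical distribution.** The maximal inequality also shows that, with probability $1-o(1)$, each symbol $b$ occurs in the output
$$\sum_{i\le\tau}q_i(b|X_i)+\sum_{i>\tau}W(b|X_i)+o(n)=\Gamma_{\tau,b}+nQ(b)+o(n)$$
times. On the event $\|\Gamma_\tau^+\|\le\varepsilon n$, every frequency is therefore at most $Q(b)+2\varepsilon$. The $\ell_1$ distance from $Q$ is then at most $4\varepsilon|\mathcal Y|$.

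All error terms are uniform over models, and $\mu$ does not depend on $\varepsilon$. In view of (8), rescaling $\varepsilon$ proves claim 2. ∎

### 6.4 Proof of Theorem 3

We use three published results. Types are empirical distributions, compared in $\ell_1$.

- **Wyner–Ziv coding** (Wyner and Ziv 1976; El Gamal and Kim 2011, Section 11.3). Let $U-X-Y$ be finite and $\eta>0$. There is a block length $m$ and there are maps $u$ and $\mathrm{bin}$ on $\mathcal X^m$, with $\mathrm{bin}$ taking at most $e^{m(I(U;X|Y)+\eta)}$ values, such that the following holds with probability at least $1-\eta$. A fixed decoder recovers $u(X^m)$ from $(\mathrm{bin}(X^m),Y^m)$, and the type of $(u(X^m),X^m,Y^m)$ is within $\eta$ of the law of $(U,X,Y)$.
- **Linear codes** (Sipser and Spielman 1996). For small $\eta$, there are polynomial-time constructible and decodable binary linear codes that correct a fraction $3\eta$ of errors and whose redundancy per bit tends to 0 with $\eta$.
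- **Universal one-way hashing** (Naor and Yung 1989; Rompel 1990). If one-way functions exist, there is an efficient keyed hash from $O(n)$ bits to at most $\sqrt n$ bits with the following property. For a target chosen independently of the key, a polynomial-time algorithm finds a second preimage with only negligible probability.

**The model.** By continuity, choose $R'<R$ and $U\in\mathcal U(R')$ whose value in (2) is within $\varepsilon/2$ of $S(R)$. For statement 2, use (1) and $C(R)$ instead. Fix a small $\eta$, and write $o_\eta(1)$ for terms that vanish with $\eta$.

Apply $u$ to consecutive blocks of $\mathbf X$ to get a string $\mathbf u$, filling an incomplete last block with a fixed symbol. The code $Z$ consists of:

- the bin indices of the blocks;
- the syndrome of the binary expansion of $\mathbf u$;
- the hash of $\mathbf u$.

Its length is at most $n(I(U;X|Y)+o_\eta(1))+o(n)$. This is at most $nR$ for small $\eta$ and large $n$.

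Given $\mathbf y$, the model decodes each block and corrects the result using the syndrome, obtaining $\hat{\mathbf u}$. It accepts if $\hat{\mathbf u}$ has the stored hash and the type of $(\hat{\mathbf u},\mathbf y)$ is within $6\eta$ of the law of $(U,Y)$. Since $m$ is constant, the model runs in polynomial time.

**Baseline.** With probability $1-o(1)$, at most a fraction $2\eta$ of the blocks fail. In that case $\hat{\mathbf u}=\mathbf u$, and the type of $(\mathbf u,\mathbf X,\mathbf Y)$ is within $6\eta$ of the law of $(U,X,Y)$. So $\mathbf Y$ is accepted.

**Statement 1.** The string $\mathbf u$ is independent of the key, so an accepted $\mathbf Y'$ with $\hat{\mathbf u}\ne\mathbf u$ yields a second preimage. Outside an event of probability $o(1)$, acceptance therefore has the following consequence. The type of $(\mathbf u,\mathbf X,\mathbf Y')$ has its $(U,X)$ and $(U,Y')$ marginals within $6\eta$ of the laws of $(U,X)$ and $(U,Y)$.

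By compactness, its mean similarity is at least the inner minimum in (2), minus $o_\eta(1)$. This is at least $S(R)-\varepsilon$ for small $\eta$.

**Statement 2.** With probability at least $1-\delta-o(1)$, the string $\mathbf u$ is decoded from $\mathbf Y'$, the bins and the syndrome. It takes at most $|\mathcal X|^n$ values, so Fano's inequality gives
$$H(\mathbf u|\mathbf Y')\le n\big(I(U;X|Y)+\delta\log|\mathcal X|+o_\eta(1)\big)+o(n).$$
Let $J$ be a uniform index. Since the $X_i$ are i.i.d.,
$$H(\mathbf u)=I(\mathbf u;\mathbf X)\ge nI(u_J;X_J)\ge n\big(I(U;X)-o_\eta(1)\big)-o(n).$$
The last step holds because the law of $(u_J,X_J)$ is the expected type of $(\mathbf u,\mathbf X)$. Subtracting,
$$I(\mathbf X;\mathbf Y')\ge I(\mathbf u;\mathbf Y')\ge n\big(I(U;Y)-\delta\log|\mathcal X|-o_\eta(1)\big)-o(n),$$
which proves the statement. The key is independent of $\mathbf X$, so the bound also holds conditionally on the key. ∎

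### 6.5 Proof of Theorem 4

Let $\gamma=N(0,1)$, and let $(X,Y)$ be standard Gaussians with correlation $\rho$. We use Theorem 1.1 of Fathi (2018): if $\nu_1$ is centered, then
$$W_2(\nu_1,\nu_2)^2\le2D(\nu_1\|\gamma)+2D(\nu_2\|\gamma).$$
Suppose both laws are centered and have the differential entropy of $\gamma$. Then $2D(\nu_j\|\gamma)=\mathrm{Var}(\nu_j)-1$, so some coupling has covariance at least 1.

**Lemma 3.** *For every $U\in\mathcal U(R)$ there is $Y'$ with $(U,Y')\sim(U,Y)$ and $\mathbb EXY'\le c(R)$.*

*Proof.* Condition on $U=u$. Let $m$ be the mean of $X$, so that $Y$ has mean $\rho m$. With $h$ denoting differential entropy, put
$$\alpha=\frac{e^{h(X|U=u)}}{\sqrt{2\pi e}},\qquad\beta=\frac{e^{h(Y|U=u)}}{\sqrt{2\pi e}}.$$
Apply Fathi's inequality to $(X-m)/\alpha$ and $-(Y-\rho m)/\beta$. This gives a coupling with $\mathbb E[XY'|u]\le\rho m^2-\alpha\beta$. Since $\mathrm{Var}(X|u)\ge\alpha^2$,
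$$\mathbb E[XY'|u]\le\rho\,\mathbb E[X^2|u]-\alpha(\rho\alpha+\beta).$$
The entropy power inequality gives $\beta^2-\rho^2\alpha^2\ge1-\rho^2$. With $\Delta_u=\log(\beta/\alpha)>\log\rho$,
$$\alpha(\rho\alpha+\beta)=\frac{\beta^2-\rho^2\alpha^2}{e^{\Delta_u}-\rho}\ge\frac{1-\rho^2}{e^{\Delta_u}-\rho}.$$
The right side is convex and decreasing in $\Delta_u$, and $\mathbb E\Delta_U=I(U;X)-I(U;Y)\le R$. Jensen's inequality gives
$$\mathbb EXY'\le\rho-\frac{1-\rho^2}{e^R-\rho}=c(R).\qquad∎$$

**Part 1: reduction to finite alphabets.** The criterion may be discontinuous, so we discretize without changing the law of the augmentation.

Partition $[-k,k)$ into $2k^3$ intervals of length $k^{-2}$. Let $\psi$ be the density of $(X,Y)$ with respect to $\gamma\otimes\gamma$. Let $\psi_k$ equal the infimum of $\psi$ on each product cell, and 0 outside $[-k,k)^2$. Given $(X,Y)$, draw a flag $F$ that equals 1 with probability $\psi_k/\psi$ and is 0 otherwise. The quadratic function $\log\psi$ varies by $O(1/k)$ on each cell, so
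$$\zeta:=\Pr(F=0)=O(1/k).$$
Let $A,B$ be the interval indices of $X,Y$, with one extra index for values outside $[-k,k)$. Given $F=1$ and $(A,B)$, the variables $X$ and $Y$ are independent, each with law $\gamma$ restricted to its interval.

The attack draws $\mathbf Y$ and the flags. It keeps $Y_i$ where $F_i=0$ and discards the other $Y_i$. Condition on the flags and the kept values. The remaining coordinates then form an instance of A.1 and A.2:

- The source and channel are given by the law of $(A,B)$ given $F=1$.
- The code $Z$ is a randomized function of the string of indices $A_i$.
- A query $\mathbf b$ is answered by drawing each $y_i$ from $\gamma$ restricted to interval $b_i$, inserting the kept values, and querying the original model.

The baseline of this instance, averaged over the conditioning, equals the original baseline. With probability $1-o(1)$, its rate is at most $R_k=R/(1-2\zeta)$. Let $s$ be the product of the interval midpoints, and let $S_k$ and $\bar s_k$ be the values for this instance. Then $\bar s_k\to\rho$ as $k\to\infty$. We claim that
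$$\limsup_{k\to\infty}S_k(R_k)\le c(R).\tag{12}$$

To prove (12), take any $U$ feasible for the finite instance. Generate it from $A$ in the Gaussian pair by the same channel, using a dummy value for the extra index. Then $U-X-(Y,F)$ is a Markov chain. Given $F=1$, the triple $(U,A,B)$ has its finite-instance law, and $Y$ is independent of $(U,A)$ given $B$. Therefore, as $k\to\infty$,
$$I(U;X|Y)=I(U;A|Y)\le H(F)+I(U;A|Y,F)\le h_2(\zeta)+R_k+\zeta\log(2k^3+1)=R+o(1).$$
Lemma 3 gives $Y'$ with $\mathbb EXY'\le c(R)+o(1)$, uniformly in $U$.

It remains to turn this into a coupling for the finite instance. Attach a flag $F'$ so that $(U,Y',F')\sim(U,Y,F)$. Restrict the law of $(U,X,Y')$ to $\{F=F'=1\}$ and divide by $1-\zeta$. The $(U,X)$ and $(U,Y')$ marginals of this measure are dominated by the laws of $(U,X)$ and $(U,Y)$ given $F=1$.

The two remainders have mass $O(\zeta)$ and the same $U$-marginal. Couple them independently given $U$, and add the result to the restricted measure. By Cauchy–Schwarz and the bounded fourth moments, this changes $\mathbb EXY'$ by $O(\sqrt\zeta)$. Rounding to midpoints changes it by $O(k^{-2})$. This proves (12).

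Now apply Theorem 2 with the point of $[S_k(R_k),\bar s_k]$ nearest to $t$. By (12), this point tends to $t$ as $k\to\infty$. Use accuracy $\varepsilon'\le k^{-3}$, and convert the output to a real vector in the same way as a query. The ASR is at least the baseline minus $\varepsilon'+o(1)$.

With probability $1-\varepsilon'-o(1)$, the two conclusions in claim 2 of Theorem 2 hold. By the law of large numbers and Cauchy–Schwarz, the kept coordinates contribute $O(\sqrt\zeta)\,n$ to inner products and squared norms. Hence
$$\frac{\langle\mathbf X,\mathbf Y'\rangle}n,\qquad\frac{\|\mathbf Y'\|^2}n,\qquad\frac{\|\mathbf X\|^2}n$$
differ from $t$, $1$ and $1$ by amounts that vanish as $k\to\infty$. A large constant $k$ proves part 1.

**Part 2: the matching model.** Fix $R'<R$ close to $R$, and define $a\in(0,1)$ by
$$1-a^2=\frac{1-\rho^2}{e^{2R'}-\rho^2}.$$
Then $1-\rho^2a^2=e^{2R'}(1-a^2)$. The variable $V=aX+\sqrt{1-a^2}\,N'$, with $N'$ an independent standard Gaussian, satisfies $I(V;X|Y)=R'$.

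Let $U_0$ be a finite quantization of $V$ that is close to $V$ in $L^2$. By data processing, $I(U_0;X|Y)\le R'$. Now let $A,B$ be nested finite quantizations of $X,Y$ that converge in $L^2$. Draw $U$ from $A$ using the conditional law of $U_0$ given $A$.

By martingale convergence, the law of $(U,X,Y)$ tends to that of $(U_0,X,Y)$ in total variation, and $I(U;A|B)\to I(U_0;X|Y)$. We may therefore assume that $I(U;A|B)<R$. We may also assume that the correlations of $U$ with $X$ and $Y$ are arbitrarily close to $a$ and $\rho a$.

Use the model of SuppMat 6.4 for $U-A-B$, replacing its type test by
$$\cos(\hat{\mathbf u},\mathbf y)\ge\rho a-\varepsilon'.$$
For fine quantizations and small $\eta$, the type estimate there and the law of large numbers give two facts with probability $1-o(1)$: $\mathbf Y$ is accepted, and $\cos(\mathbf u,\mathbf X)\ge a-\varepsilon'$.

As before, an efficiently found accepted $\mathbf Y'$ has $\hat{\mathbf u}=\mathbf u$ except with negligible probability. The triangle inequality for angles then gives
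$$\angle(\mathbf X,\mathbf Y')\le\arccos(a-\varepsilon')+\arccos(\rho a-\varepsilon').$$
As $\varepsilon'\to0$, the cosine of the right side tends to
$$\rho a^2-\sqrt{(1-a^2)(1-\rho^2a^2)}=\rho-(1-a^2)(\rho+e^{R'})=c(R').$$
Choosing $R'$ close to $R$ and $\varepsilon'$ small proves part 2. ∎
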